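# The Minimax Risk in Testing Uniformity against Hölder Densities with an $L_p$ Ball Removed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $n$ points in $[0,1]^d$ are uniformly distributed, against densities of Hölder smoothness $s$ at $L_p$ distance at least $\epsilon$ from the uniform density. The case $p=1$ is testing in total variation. Separation rates for such problems date from the 1980s, but to our knowledge exact constants over Hölder classes were available only for $p=\infty$. We determine the asymptotic minimax risk for every $s>0$, $d\ge1$ and $1\le p<\infty$, with a fixed or a Poisson sample size. The risk is $2\Phi(-u/2)+o(1)$, where $u$ is explicit up to one constant, the value of an extremal problem on $\mathbb R^d$. For $p<2+d/(2s)$, the least favorable alternative is a stationary random field, and the minimax test uses its covariance as a kernel. At $p=2+d/(2s)$, a logarithm appears and the constant comes from a sharp Gagliardo–Nirenberg inequality. For larger $p$, the least favorable alternative consists of rare bumps. We also show that the collision test on equal bins is not minimax, however the number of bins is tuned within its usual range. In total variation it needs at least $(3/2)^{d/2}$ times the optimal sample size.

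## I. Introduction

### A. Background and Motivation

We observe independent points in the cube $\Omega=[0,1]^d$ and ask whether they are uniformly distributed. On the line, the probability integral transform reduces the fit of any specified continuous distribution to this question.

A common approach is to count the points in $N$ equal bins. Kipnis [1] found the asymptotic minimax risk of the resulting discrete problem when an $\ell_p$ ball, $p\le2$, is removed around the null. For $p=1$ it is $2\Phi(-u/2)$ with $u^2=n^2\epsilon^4/(2N)$, where $\Phi$ is the standard normal distribution function. Continuous goodness of fit is one motivation of that work, and [3] uses the formula to choose the number of bins in calibration tests.

That formula, however, measures distance after binning. It does not say how well one can detect a density that is $\epsilon$ away from uniform, or whether one should bin at all. These questions require a regularity assumption. We answer them under the standard one, a Hölder condition.

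### B. Problem Formulation

Fix $d\ge1$, $s>0$, $L>0$ and $1\le p<\infty$, and put $k=\lceil s\rceil-1$. For a $C^k$ function $g$ on a cube or on $\mathbb R^d$, define
$$[g]_s=\sup_{x\ne y,\ |w|=1}\frac{|\partial_w^kg(x)-\partial_w^kg(y)|}{|x-y|^{s-k}},$$
where $\partial_w$ is the derivative in direction $w$. Let $\mathcal F$ be the set of $f$ on $\Omega$ such that $1+f$ is a probability density and $[f]_s\le L$. We test $f=0$ against
$$V_\epsilon=\{f\in\mathcal F:\ \|f\|_p\ge\epsilon\}.$$

In the *fixed-size model*, the data are $n$ independent draws from $1+f$. In the *Poisson model*, they form a Poisson process of intensity $n(1+f)$. A possibly randomized test $\psi$ has errors $\alpha(\psi)=\mathbb E_0\psi$ and $\beta(\psi;f)=\mathbb E_f(1-\psi)$. The minimax risk is
$$R^*(V_\epsilon)=\inf_\psi\Big\{\alpha(\psi)+\sup_{f\in V_\epsilon}\beta(\psi;f)\Big\},$$
with $\sup\emptyset=0$.

Limits are taken as $n\to\infty$, with $\epsilon=\epsilon_n$. Constants $c,C$ may depend on $s,d,p,L$ and may change from line to line. We write $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product, $g^t=g(\cdot-t)$ for translation, and $\hat g(\xi)=\int g(x)e^{-2\pi i\xi\cdot x}dx$.

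### C. Previous Work

For $p\le2$, the separation rate $n^{-2s/(4s+d)}$ goes back to Ingster [6], [7]. Its dependence on a non-uniform null was found, up to constants, in [14], [15]. In the Gaussian model, the exponents for $p>2$ can be read from results on Besov bodies [8], [9]. We do not claim these exponents as new.

Exact asymptotics under smoothness constraints are known in three main settings:

- Ermakov [10], [11] treated $L_2$ ellipsoids with an $L_2$ ball removed, for signals and for densities. See [12] for adaptation.
- Ingster and Suslina [7]–[9] treated $\ell_q$ ellipsoids and Besov bodies with sets of the same kind removed.
- Lepski and Tsybakov [13] treated Hölder classes with separation in the supremum norm.

In the first two settings, both constraints are expressed through the magnitudes of the coefficients in one basis. The Hölder seminorm has no such expression, and neither does the $L_p$ norm for $p\ne2$. Passing to wavelet coefficients loses the constant. In the third setting, the hardest alternative is a single bump, which is not so for finite $p$.

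The recent work on sharp constants in distribution testing [1], [2], [4], [5] concerns discrete alphabets.

### D. Contributions

Put $p^*=2+d/(2s)$ and
$$v_{n,\epsilon}=\begin{cases}\tfrac12\,n^2\epsilon^4(\epsilon/L)^{d/s},&p<p^*,\\[3pt] \tfrac12\,n^2\epsilon^4(\epsilon/L)^{d/s}/\log n,&p=p^*,\\[3pt] (\epsilon/L)^{2p}\,(nL^2)^{(2sp+d)/(2s+d)},&p>p^*.\end{cases}$$
We prove that in both models, for every sequence $\epsilon_n$,
$$R^*(V_\epsilon)=2\Phi(-u_{n,\epsilon}/2)+o(1),\qquad u_{n,\epsilon}^2=\kappa\,v_{n,\epsilon}.\tag{1}$$
The constant $\kappa=\kappa(s,d,p)\in(0,\infty)$ is defined as follows. Let $\mathcal H$ be the set of compactly supported $g$ on $\mathbb R^d$ with $[g]_s\le1$.

*Dense case, $p<p^*$.* Call a stationary random field $Z$ on $\mathbb R^d$ *admissible* if $[Z]_s\le1$ almost surely, $\mathbb EZ(0)^2<\infty$ and $\mathbb E|Z(0)|^p\ge1$. With $C_Z(t)=\mathbb E[Z(0)Z(t)]$,
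$$\kappa=\inf_{Z\text{ admissible}}\int_{\mathbb R^d}C_Z(t)^2\,dt.\tag{2}$$

*Critical case, $p=p^*$.* For $g\in L_1\cap L_\infty$, consider the Riesz energy
$$\mathcal R(g)=\iint\frac{g(x)g(y)}{|x-y|^{d/2}}\,dx\,dy=\int\frac{|\hat g(\xi)|^2}{|\xi|^{d/2}}\,d\xi.$$
With $\sigma_d$ the area of the unit sphere in $\mathbb R^d$ (so $\sigma_1=2$),
$$\kappa=\frac{(2s+d)(4s+d)}{d\,\sigma_d}\,c_*^2,\qquad c_*=\inf_{g\in\mathcal H\setminus\{0\}}\frac{\mathcal R(g)}{\|g\|_p^p}.\tag{3}$$

*Sparse case, $p>p^*$.* For continuous, compactly supported $g,g'$, put
$$\Gamma(g,g')=\int_{\mathbb R^d}\big(\cosh\langle g^t,g'\rangle-1\big)\,dt.$$
When an argument is a measure, we integrate over it. Let $\mathcal M$ be the set of finitely supported positive measures $\mu$ on $\mathcal H$ with $\int\|g\|_p^p\,\mu(dg)=1$. Then
$$\kappa=\inf_{\mu\in\mathcal M}\Gamma(\mu,\mu).\tag{4}$$

In each case we construct asymptotically minimax tests and least favorable priors.

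### E. Significance of the Contributions

Formula (1) covers all finite $p$, with no minimal smoothness. In particular it covers $s<d/4$, where for $p<p^*$ the relevant resolution has more cells than there are observations. For $p=1$, it says that the continuous problem is exactly as hard as the discrete problem of [1] with $(L/\epsilon)^{d/s}/\kappa$ categories.

It also separates tests that share the optimal rate. Binning followed by a collision test loses a factor of at least $(3/2)^{d/2}$ in $u$ (Proposition 10).

We do not have a closed form for $\kappa$. As with the supremum-norm constants of [13], [16], it is the value of an extremal problem free of $n$, $\epsilon$ and $L$. For Lipschitz densities in total variation, we bound it closely enough to give the critical radius within 3.4%.

### F. Proof Technique

Minimizing a Hilbert norm over a convex set of priors is Ingster's method [7], [8], and it also underlies [1]. Rescaling to a problem on the whole space follows [13], [16]. The new step is to work with translation-invariant priors rather than with independent coordinates.

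A Hölder function of small amplitude can be cut into pieces, and the pieces reassembled, with almost no increase in its seminorm. Thus every alternative generates a stationary field, to which the optimality condition of (2) applies. Conversely, every stationary field generates a prior with independent blocks. A preliminary test removes the alternatives for which cutting is costly.

The lower bound needs only the second moment of the likelihood ratio. Once our tests account for all of that second moment, no better test can exist. A similar principle appears in small subgraph conditioning [17].

### G. Paper Outline

Section II collects the tools and Section III states the main results. Section IV gives a numerical example, and Section V discusses limitations. Proofs are in Section VI, except for those of Lemmas 1–4, which are in the Appendix.

## II. Preliminaries

Several statements use the assumption
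$$v_{n,\epsilon}\to v\in(0,\infty),\qquad u:=\sqrt{\kappa v}.\tag{A}$$
It implies $\epsilon\to0$ and $\sqrt n\,\epsilon\to\infty$. Under (A), constants may also depend on $v$.

### A. Properties of Hölder Functions

For a cube $J$, let $\mathcal B_J$ be an orthonormal basis of the polynomials of degree at most $k$ in $L_2(J)$.

**Lemma 1.** *There are $c_0,c_1\in(0,1]$, depending only on $s,d$, with the following property. Let $J$ have side $r\le c_0(t/L)^{1/s}$. If $[g]_s\le L$ on $J$ and $\sup_J|g|>t$, then $|\langle g,e\rangle|\ge c_1tr^{d/2}$ for some $e\in\mathcal B_J$.*

For $\rho\in(0,1/4)$, fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $[\rho,1-\rho]^d$ and equals one on $[2\rho,1-2\rho]^d$. We choose it so that its derivatives of order $j\le k+1$ are bounded by $C\rho^{-j}$. Its rescaled copy on a cube $I$ is denoted $\chi_I$. We call $\rho$ the *margin*.

**Lemma 2.** *(i) For each $\delta>0$ there is $\tau=\tau(\delta,s,d)\in(0,1]$ with the following property. Let $I_1,I_2,\dots$ be cubes of side $M$ with disjoint interiors. If $[g_i]_s\le L$ and $|g_i|\le\tau L(\rho M)^s$ on $I_i$, then $[\sum_i\chi_{I_i}g_i]_s\le(1+\delta)L$.*

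*(ii) Let $g_i$ be a locally finite family on $\mathbb R^d$, supported in balls, with $[g_i]_s\le L$. Suppose that the balls remain disjoint when their radii are multiplied by $C_s=1+2^{1/(s-k)}$. Then $[\sum_ig_i]_s\le L$.*

### B. Elementary Separation Conditions

Put
$$h=(nL^2)^{-1/(2s+d)},\qquad a=Lh^s.$$
Then $na^2h^d=1$, so a bump of width $h$ and height $a$ has signal-to-noise ratio of order one.

Consider the integers $j$ with $t_j:=2^ja\le L$. For each of them, partition $\Omega$ into equal cubes of side $r_j\in[\frac12c_02^{j/s}h,\ c_02^{j/s}h]$. For $E\subset\Omega$, let $N_j(E)$ count the cubes that meet $E$, and let $\nu_j(E)$ count those that meet $E\cap\{|f|>t_j\}$. Put $|E|_j=r_j^dN_j(E)$ and $\zeta_j=2^{j(1+d/(2s))}$.

Given $B\ge1$ and a nonempty $D\subset\Omega$, call $f\in\mathcal F$ *regular* if
$$\nu_j(E)\le B(1+|j|)\sqrt{N_j(E)}\;\zeta_j^{-2}e^{-\zeta_j/B}\quad\text{for all these }j\text{ and }E\in\{\Omega,D\}.\tag{5}$$

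**Lemma 3.** *Consider the Poisson model. For each $\delta>0$ there is $B$, independent of $n$ and $D$, and a test $\psi_0$ such that $\alpha(\psi_0)\le\delta$ and $\beta(\psi_0;f)\le\delta$ for every $f\in\mathcal F$ that is not regular. For large $n$, every regular $f$ satisfies*
$$\|f\|_\infty\le C(B)\,a\,(\log n)^{2s/(2s+d)},\tag{6}$$
*and, for $E\in\{\Omega,D\}$,*
$$\int_{E\cap\{t_j<|f|\le2t_j\}}|f|^p\le CB(1+|j|)\,2^{j(p-p^*)}e^{-\zeta_j/B}\,|E|_j^{1/2}\,a^ph^{d/2}.\tag{7}$$

The test is built from the variables $\mathcal E(\phi)=e^{-n\int\phi}\prod_i(1+\phi(X_i))$, where $\phi$ is bounded and the $X_i$ are the data. The generating functional of the Poisson process [19] gives
$$\mathbb E_f\prod_l\mathcal E(\phi_l)=\exp\Big\{n\int\Big(\prod_l(1+\phi_l)-1\Big)(1+f)-n\sum_l\int\phi_l\Big\}.\tag{8}$$
In particular,
$$\mathbb E_f\mathcal E(\phi)=e^{n\langle\phi,f\rangle},\qquad \operatorname{Cov}_f(\mathcal E(\phi),\mathcal E(\phi'))=e^{n\langle\phi+\phi',f\rangle}\big(e^{n\int\phi\phi'(1+f)}-1\big).\tag{9}$$

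### C. Asymptotic Normality of Quadratic Statistics

Let $A=A_n$ be a bounded, symmetric, positive semidefinite kernel on $\Omega^2$. Define
$$S_A=\frac{\sum_{i\ne j}A(X_i,X_j)-2n\sum_i\int A(X_i,y)\,dy+n^2\iint A}{\sqrt2\,n\|A\|_2},\qquad \theta_A(f)=\frac{n\langle f,Af\rangle}{\sqrt2\,\|A\|_2}.$$

**Lemma 4.** *In the Poisson model, suppose that $\|f_n\|_\infty\to0$ and*
$$\|A\|_{\rm op}=o(\|A\|_2),\qquad\|A\|_\infty=o(n\|A\|_2),\qquad\sup_x\int A(x,y)^2dy=O(\|A\|_2^2).\tag{10}$$
*Then $\Pr_{f_n}[S_A\le z]-\Phi(z-\theta_A(f_n))\to0$ for each $z$. The convergence is uniform in $z$ if $\theta_A(f_n)$ is bounded.*

*Condition (10) holds for $A(x,y)=\chi(x)K_n(x-y)\chi(y)$ provided that the margin tends to zero, $\|K_n\|_\infty=o(n\|K_n\|_2)$, and the densities $K_n^2/\|K_n\|_2^2$ converge weakly to the point mass at the origin.*

### D. The Extremal Problems

**Proposition 5.** *In all cases, $0<\kappa<\infty$. Moreover:*

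*(i) If $p<p^*$, the infimum (2) is attained. All minimizers have the same covariance $K$, and $\langle K,C_Z\rangle\ge\kappa$ for every admissible $Z$ with $C_Z\in L_2$.*

*(ii) If $p=p^*$, then $c_*\|g\|_p^p\le[g]_s^{p-2}\mathcal R(g)$ for every $g\in L_1\cap L_\infty$ with $[g]_s<\infty$.*

*(iii) If $p>p^*$ and $\eta>0$, there is $\mu\in\mathcal M$ with $\Gamma(\mu,\mu)\le\kappa+\eta$ and*
$$\Gamma(\mu,g)\ge\kappa\|g\|_p^p-\eta\,\Gamma(g,g)^{1/2}\quad\text{for all }g\in\mathcal H.$$

### E. Priors with Independent Blocks

**Proposition 6.** *Assume (A) and let $\delta>0$. There are cubes $I=I_n$ with $|I|\to0$, and random functions $F=F_n$ supported in $I$ and distributed as $-F$, with the following properties.*

*(a) Tile $\mathbb R^d$ by a grid of translates of $I$, and place on each tile a realization of $F$ or zero. The resulting function has seminorm at most $L$.*

*(b) Uniformly over realizations, $\|F\|_\infty=o(1)$ and $\|F\|_p^p=o(\epsilon^p)$. Also, $\liminf\mathbb E\|F\|_p^p/(|I|\epsilon^p)>1$.*

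*(c) If $F'$ is an independent copy, then $\limsup|I|^{-1}\mathbb E[\cosh(n\langle F,F'\rangle)-1]\le u^2+\delta$.*

*Consequently, in both models there are priors on $V_\epsilon$ whose likelihood ratios $\Lambda_n$ satisfy $\limsup\mathbb E_0\Lambda_n^2\le e^{u^2+\delta}$.*

## III. Main Results

Theorems 7–9 hold in both sampling models.

### A. Upper Bound

**Theorem 7.** *Assume (A). For every $z\in\mathbb R$ and $\delta>0$, there are tests $\psi_n$ with*
$$\limsup\alpha(\psi_n)\le\Phi(-z)+\delta,\qquad\limsup\sup_{f\in V_\epsilon}\beta(\psi_n;f)\le\Phi(z-u)+\delta.$$

### B. Lower Bound

**Theorem 8.** *Assume (A). For every $\delta>0$, there are priors $\pi_n$ on $V_\epsilon$ such that, for every $t>0$,*
$$\liminf\ \inf_\psi\Big\{t\,\alpha(\psi)+\int\beta(\psi;f)\,\pi_n(df)\Big\}\ge\inf_z\{t\,\Phi(-z)+\Phi(z-u)\}-\delta.$$

### C. The Minimax Risk

**Theorem 9.** *Let $d\ge1$, $s>0$, $L>0$ and $1\le p<\infty$. For every sequence $\epsilon_n>0$,*
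$$R^*(V_\epsilon)=2\Phi(-u_{n,\epsilon}/2)+o(1).$$
*For every fixed level $\alpha\in(0,1)$, with $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$,*
$$\inf_{\psi:\ \alpha(\psi)\le\alpha}\ \sup_{f\in V_\epsilon}\beta(\psi;f)=\Phi(z_{1-\alpha}-u_{n,\epsilon})+o(1).$$

Solving for $\epsilon$ gives the critical radius for any prescribed risk, up to a factor $1+o(1)$. Its orders in the dense, critical and sparse cases are
$$n^{-\frac{2s}{4s+d}},\qquad\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{2s}{4s+d}},\qquad n^{-\frac{s+d/(2p)}{2s+d}}.$$

### D. The Minimax Test

Our test rejects if $\psi_0$ rejects or if a main statistic is large.

- For $p<p^*$, the statistic is $S_A$ with kernel $K((x-y)/\ell)$, where $\ell\approx(\epsilon/L)^{1/s}$, tapered at the boundary. It counts near-collisions, weighted by the least favorable covariance.
- For $p=p^*$, the kernel is $|x-y|^{-d/2}$, smoothly truncated at small and large distances.
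- For $p>p^*$, the statistic averages the likelihood ratios of local bumps over their shapes and positions.

Letting $\delta\to0$ slowly in Theorems 7 and 8 gives asymptotically minimax tests and least favorable priors.

### E. The Asymptotic Risk of Binned Tests

Split $\Omega$ into $N$ equal cubes with counts $O_i$, and let
$$T_N=\sum_{i=1}^N\big[(O_i-n/N)^2-O_i\big].$$
This centered collision statistic is the leading term of the minimax statistic of [1], and it is the one used in [3]. When the counts sum to $n$, it is equivalent to the chi-squared statistic.

**Proposition 10.** *Assume (A) in the Poisson model, and let $N\to\infty$ with $N=o(n^2)$. For any sequence of thresholds, the test that rejects for large $T_N$ has worst-case risk over $V_\epsilon$ at least*
$$2\Phi\big(-(2/3)^{d/2}u/2\big)-o(1).$$

For $p\le p^*$, such a test therefore needs asymptotically at least $(3/2)^{d/2}$ times the minimax sample size. That overlapping cells can improve on the chi-squared test is an old observation [20]. Here the comparison is with the best of all tests.

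## IV. A Numerical Example

Any admissible field bounds (2) from above. A lower bound on $\langle C_Z,\Delta\rangle$, for a fixed kernel $\Delta$ and all admissible $Z$, bounds it from below.

**Proposition 11.** *For $d=s=p=1$, we have $3.317<\kappa<3.907$.*

Thus, for $L$-Lipschitz densities on $[0,1]$, the $L_1$ separation at which the minimax risk equals $2\Phi(-u/2)$ is
$$\epsilon=(c_{\rm Lip}+o(1))\,(Lu^2/n^2)^{1/5},\qquad0.874<c_{\rm Lip}<0.904.$$

## V. Discussion

### A. Relation to Ellipsoids

Take $d=s=1$ and $p=2$, and relax the constraint $|Z'|\le1$ in (2) to $\mathbb EZ'(0)^2\le1$. The problem then involves only the spectral density. Its solution is a truncated parabola, with value $6\pi/5^{3/2}$, in agreement with Ermakov's constant [10], [12]. Under the Hölder constraint, the spectrum no longer determines admissibility. This is why (2) ranges over random fields.

### B. Questions Not Addressed

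Our tests use $s$ and $L$, and we do not treat adaptation or non-uniform nulls. The error in (1) is additive, so the formula does not give the decay rate of a vanishing risk. We also do not know an explicit minimizer of (2) for any parameter values.

## VI. Proofs

### A. Proof of Proposition 5

*Dense case.* For $g$ supported in the interior of $\Omega$, define
$$Z_g(x)=\sum_{m\in\mathbb Z^d}\varsigma_m\,g(x+U-m),$$
where $U$ is uniform on $\Omega$ and the $\varsigma_m$ are independent fair signs. This field is stationary, with
$$\mathbb E|Z_g(0)|^p=\|g\|_p^p,\qquad C_{Z_g}(t)=\int g(x)g(x+t)\,dx.\tag{11}$$
Take a nonzero $g\in\mathcal H$ with small support. By Lemma 2(ii), $r^sZ_g(\cdot/r)$ is admissible for large $r$. Hence $\kappa<\infty$.

Let $Z$ be admissible and let $J$ have side $r=c_0t^{1/s}$. By Cauchy–Schwarz, $\mathbb E\langle Z,e\rangle^2\le r^{d/2}\|C_Z\|_2$ for $e\in\mathcal B_J$. Lemma 1 and Markov's inequality give
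$$\Pr\big[\sup_J|Z|>t\big]\le C\|C_Z\|_2\,t^{-p^*}.\tag{12}$$

Now take a minimizing sequence. The functions with seminorm at most one that are bounded by a given constant on a given cube form a compact set for locally uniform convergence. So by (12) the laws are tight, and $|Z(0)|^{\max(p,2)}$ is uniformly integrable. A subsequential limit is admissible, and the covariances converge pointwise. By Fatou's lemma, the limit is a minimizer. By (12), its covariance $K$ has positive norm, so $\kappa>0$.

Mixtures of admissible fields are admissible. Thus $K$ is the element of least norm in a convex subset of $L_2$. This gives uniqueness and $\langle K,C_Z-K\rangle\ge0$.

*Critical case.* Fix a real, even Schwartz function $\varphi$ with $0\le\hat\varphi\le1$, such that $\hat\varphi=1$ on $|\xi|\le1$ and $\hat\varphi=0$ on $|\xi|\ge2$. Put $\varphi_r=r^{-d}\varphi(\cdot/r)$. For $g\in\mathcal H$, Taylor's formula gives $|g-g*\varphi_r|\le C_0r^s$. The usual level-set argument (compare [21]) yields
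$$\|g\|_p^p=C\int_0^\infty r^{sp}\,\big|\{|g|>2C_0r^s\}\big|\frac{dr}r\le C\int_0^\infty r^{d/2}\|g*\varphi_r\|_2^2\frac{dr}r\le C\,\mathcal R(g).$$
Here we used $s(p-2)=d/2$. Hence $0<c_*<\infty$.

For compactly supported $g$, (ii) follows by homogeneity. For general $g$, apply it to $\chi_Ig$ with centered cubes $I\uparrow\mathbb R^d$, and use Lemma 2(i) and dominated convergence.

*Sparse case.* Clearly $\kappa<\infty$. The kernel $\Gamma$ is positive semidefinite. Indeed, for $G=\sum_ib_ig_i^{\otimes m}$, the function
$$t\mapsto\sum_{i,j}b_ib_j\langle g_i^t,g_j\rangle^m$$
is the inner product of $G$ with its diagonal translate. It is therefore positive definite, and its integral is nonnegative. Expanding $\cosh$ proves the claim.

So $\Gamma(g,g')=\langle\Psi_g,\Psi_{g'}\rangle$ in some Hilbert space. Let $\Psi^*$ be the point of least norm in the closure of the convex set $\{\int\Psi_g\,\mu(dg):\mu\in\mathcal M\}$. Then $\|\Psi^*\|^2=\kappa$. Since $\Psi_g/\|g\|_p^p$ belongs to this set for nonzero $g\in\mathcal H$, we have $\langle\Psi^*,\Psi_g\rangle\ge\kappa\|g\|_p^p$. Approximating $\Psi^*$ proves (iii).

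It remains to show $\kappa>0$. We use Proposition 6, whose proof does not need this fact. Apply Lemma 3 with $\delta=1/4$ and $D=\Omega$. Summing (7) shows that every regular $f$ has $\|f\|_p^p\le Ca^ph^{d/2}$. In the sparse case,
$$v_{n,\epsilon}=h^{-d}(\epsilon/a)^{2p}.\tag{13}$$
So for a large fixed $v$, eventually no member of $V_\epsilon$ is regular, and $R^*(V_\epsilon)\le1/2$. If $\kappa$ were zero, Proposition 6 and the bound $R^*\ge1-\frac12(\mathbb E_0\Lambda_n^2-1)^{1/2}$ would give $R^*\to1$, a contradiction. ∎

### B. Proof of Proposition 6

It suffices to obtain (c) with $u^2+O(\delta)$.

*Dense case.* Let $Z$ minimize (2), let $J=[0,M]^d$, and take $\tau$ from Lemma 2(i). With an independent fair sign $\varsigma$, put
$$G=\varsigma\,\chi_JZ\;\mathbf 1\{\sup_J|Z|\le\tau(\rho M)^s\}.$$
For $t=\tau(\rho M)^s$, the number of cubes of side $c_0t^{1/s}$ needed to cover $J$ does not depend on $M$. So by (12), the indicator tends to one in probability as $M\to\infty$.

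The variables $|Z(x)|^p$ are integrable and identically distributed. We can therefore fix $\rho$ small, and then $M$ large, so that $M^{-d}\mathbb E\|G\|_p^p>(1+\delta)^{-p}$. For an independent copy $G'$,
$$\mathbb E\langle G,G'\rangle^2\le\iint\chi_J(x)^2\chi_J(y)^2K(x-y)^2\,dx\,dy\le M^d\kappa.$$

Set $\epsilon'=(1+\delta)\epsilon$, $\ell=((1+\delta)\epsilon'/L)^{1/s}$, $I=\ell J$ and $F=\epsilon'G(\cdot/\ell)$. Lemma 2(i) gives (a). Property (b) follows from the choice of $M$ and the boundedness of $G$. Finally, $n|\langle F,F'\rangle|=O(n\epsilon^2\ell^d)=O(\ell^{d/2})\to0$. Hence the quantity in (c) is at most
$$(1+o(1))\,\tfrac12\kappa\,n^2\epsilon'^4\ell^d\to(1+\delta)^{4+2d/s}u^2.$$

*Critical case.* Choose a nonzero $g\in\mathcal H$ with $\mathcal R(g)\le(c_*+\delta)\|g\|_p^p$. This property is invariant under $g\mapsto r^sg(\cdot/r)$, so we may take $g$ supported in the unit ball. Put
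$$\lambda=e^{\sqrt{\log n}},\qquad\ell_1=n^{-2/(4s+d)},\qquad\ell_2=h/\lambda^2,$$
and let $I$ have side $h/\lambda$. Then
$$\Theta:=\log(\ell_2/\ell_1)\sim\frac{d\log n}{(2s+d)(4s+d)}.\tag{14}$$
Let $\eta=(1+\delta)\epsilon^p/(L^p\Theta\|g\|_p^p)$. By (A), $\epsilon^p\asymp\sqrt{\log n}/n$, so $n\eta\to0$.

Draw a Poisson process of triples $(y,\ell,O)$ with intensity $\eta\,\ell^{-sp-d-1}\,dy\,d\ell\,dO$. Here $y$ ranges over the points of $I$ at distance more than $C_s\ell_2$ from its boundary, $\ell\in[\ell_1,\ell_2]$, and $dO$ is Haar probability on the orthogonal group. Attach to each triple the bump
$$\pm L\ell^sg(O(x-y)/\ell),$$
with independent fair signs. Delete a bump if the ball of radius $C_s\ell$ about $y$ meets the corresponding ball of a triple with larger $\ell$. Let $F$ be the sum of the surviving bumps. Lemma 2(ii) gives (a).

A bump at a given triple is deleted with probability at most $C\eta\ell_1^{-sp}=Cn\eta\to0$. By the Mecke formula [19],
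$$\mathbb E\|F\|_p^p\sim|I|\,\eta L^p\Theta\|g\|_p^p=(1+\delta)|I|\epsilon^p.$$
Since $\|F\|_\infty=O(\ell_2^s)$, we also have $\|F\|_p^p=o(1/n)$ and $n|\langle F,F'\rangle|=o(1)$, uniformly. In particular, (b) holds.

To bound $\mathbb E\langle F,F'\rangle^2$, first average over the signs. This leaves a sum of squared inner products of pairs of bumps. Restore the deleted bumps, and extend the range of one of the two centers to $\mathbb R^d$. Plancherel's identity then gives $\mathbb E\langle F,F'\rangle^2\le|I|\int P^2$, where
$$P(\xi)=\eta L^2\int_{\ell_1}^{\ell_2}\ell^{d/2}\int|\hat g(\ell O\xi)|^2\,dO\,\frac{d\ell}\ell.$$
Polar coordinates show that
$$|\xi|^{d/2}P(\xi)\le\eta L^2\mathcal R(g)/\sigma_d,\qquad\int|\xi|^{-d/2}P(\xi)\,d\xi=\eta L^2\Theta\,\mathcal R(g).$$
So the quantity in (c) is at most
$$(1+o(1))\frac{n^2\eta^2L^4\Theta\,\mathcal R(g)^2}{2\sigma_d}\le(1+o(1))\frac{(1+\delta)^2(c_*+\delta)^2\,n^2\epsilon^{2p}L^{4-2p}}{2\sigma_d\Theta}.$$
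By (3) and (14), the limit is $u^2+O(\delta)$.

*Sparse case.* Choose $\mu\in\mathcal M$ with $\Gamma(\mu,\mu)\le\kappa+\delta$. Its atoms are supported in a ball of some radius $r$ about the origin. Let $J'$ be the set of points of $J=[0,M]^d$ at distance more than $C_sr$ from the boundary. Fix $M$ so that $(1+\delta)|J'|>|J|$, and put $\eta=(1+\delta)(\epsilon/a)^p\to0$.

Let $G=\pm\phi^t$, with a fair sign, where $(\phi,t)$ is drawn from the subprobability measure $\eta\,\mu(d\phi)\mathbf 1_{J'}(t)\,dt$. With the remaining probability, let $G=0$. Set $I=hJ$ and $F=aG(\cdot/h)$.

Lemma 2(ii) gives (a). Property (b) holds because $\|F\|_p^p=O(a^ph^d)=o(\epsilon^p)$ and $\mathbb E\|F\|_p^p/(|I|\epsilon^p)=(1+\delta)|J'|/|J|$. Since $n\langle F,F'\rangle=\langle G,G'\rangle$, the quantity in (c) is at most
$$h^{-d}\eta^2\,\Gamma(\mu,\mu)\le(1+\delta)^2(\kappa+\delta)\,v_{n,\epsilon}.$$

*The priors.* Place independent copies of $F$ on $m\sim1/|I|$ tiles inside $\Omega$. Call their sum $f$, and put $\bar f=\int f$. By Cauchy–Schwarz and (c),
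$$n\,\mathbb E\bar f^2\le nm|I|\,\big(\mathbb E\langle F,F'\rangle^2\big)^{1/2}=O(|I|^{1/2}).$$
By (b) and Chebyshev's inequality, $\|f\|_p^p/\mathbb E\|f\|_p^p\to1$ in probability. So on an event of probability tending to one, $f-\bar f\in V_\epsilon$ and $n\bar f^2\le|I|^{1/4}$.

Let the prior be the law of $f-\bar f$ conditioned on this event. In both models, $\mathbb E_0\Lambda_n^2$ is at most the mean of $\exp(n\langle\cdot,\cdot\rangle)$ over two independent draws from the prior. Since $\langle f-\bar f,f'-\bar f'\rangle=\langle f,f'\rangle-\bar f\bar f'$,
$$\mathbb E_0\Lambda_n^2\le(1+o(1))\big(\mathbb E\cosh(n\langle F,F'\rangle)\big)^m.$$
Property (c) completes the proof. ∎

### C. Proof of Theorem 7

It suffices to treat the Poisson model. Given $n$ points, draw a Poisson number with mean $n-n^{2/3}$ and keep that many points. This is possible with probability tending to one, and the limit in (A) is unchanged.

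Fix a small $\delta$, with the corresponding $\tau$ and $B$ from Lemmas 2 and 3. We construct a set $D$ and a statistic $S$ that is asymptotically standard normal under the null, and satisfies
$$\limsup\Pr_f[S\le z]\le\Phi(z-u_\delta)\tag{15}$$
along every sequence of regular $f\in V_\epsilon$. Here $u_\delta\to u$ as $\delta\to0$. The test $\max(\psi_0,\mathbf 1\{S>z\})$ then proves the theorem.

**1) Removing the boundary when $p\le p^*$.** Take the margin $\rho=h^{1/2}$ and $D=\Omega\setminus[2\rho,1-2\rho]^d$. Let $f\in V_\epsilon$ be regular.

By (6), there are $O(\log n)$ levels with $\epsilon\le t_j\le\|f\|_\infty$. Each has $|j|=O(\log n)$ and $|D|_j\le C\rho$. Since $n\epsilon^{p^*}\ge c$, each also satisfies
$$2^{j(p-p^*)}a^ph^{d/2}=L^{p^*-2}\,t_j^{p-p^*}/n\le C\epsilon^p.$$
Summing (7) gives
$$\int_D|f|^p\le(2\epsilon)^p|D|+O(\epsilon^p\rho^{1/2}\log^2n)=o(\epsilon^p).$$

Put $g=\chi f$, $\epsilon'=(1-\delta)\epsilon$ and $L'=(1+\delta)L$. By (6), $\|f\|_\infty=o(\rho^s)$, so Lemma 2(i) applies. For large $n$,
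$$\|g\|_p\ge\epsilon',\qquad[g]_s\le L',\qquad[Z_g]_s\le L'.\tag{16}$$

We use $S=S_A$ with $A(x,y)=\chi(x)K_n(x-y)\chi(y)$. Writing $Q=\langle g,K_n*g\rangle$, we have
$$\theta_A(f)\ge\frac{nQ}{\sqrt2\,\|K_n\|_2}.\tag{17}$$

**2) The dense case.** Let $\ell=(\epsilon'/L')^{1/s}$ and $K_n=K(\cdot/\ell)$. Lemma 4 applies, because $K$ is bounded and positive semidefinite, and $n\|K_n\|_2=n\sqrt{\kappa\ell^d}\asymp\epsilon^{-2}$.

By (11) and (16), the field $Z_g(\ell\,\cdot)/\epsilon'$ is admissible. Proposition 5(i) gives $Q\ge\kappa\epsilon'^2\ell^d$. By (17),
$$\theta_A(f)^2\ge\tfrac12\kappa\,n^2\epsilon'^4(\epsilon'/L')^{d/s},$$
which proves (15).

**3) The critical case.** With $\lambda=e^{\sqrt{\log n}}$, now put
$$r_-=n^{-2/(4s+d)},\qquad r_+=h\lambda,\qquad\ell_1=r_-/\lambda,\qquad\ell_2=r_+\lambda.$$
Relation (14) holds for these $\ell_1,\ell_2$, and $\log(r_+/r_-)\sim\Theta$. Let $\mathsf G$ be the probability measure on $(0,\infty)$ with density $b_d\,r^{d/2-1}e^{-\pi r^2}$, where $b_d$ is the normalizing constant. Define
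$$K_n(x)=b_d\int_{\ell_1}^{\ell_2}\ell^{-d/2}e^{-\pi|x|^2/\ell^2}\frac{d\ell}\ell=|x|^{-d/2}\,\mathsf G\big[|x|/\ell_2,\,|x|/\ell_1\big].$$
Its Fourier transform is
$$\hat K_n(\xi)=|\xi|^{-d/2}\,\mathsf G\big[\ell_1|\xi|,\,\ell_2|\xi|\big]\ge0.$$

Bounding the square of a probability by the probability itself, Fubini's theorem gives $\|K_n\|_2^2\le\sigma_d\Theta$. The shell $r_-\le|x|\le r_+$ alone contributes $(1-o(1))\sigma_d\Theta$. Also, $\|K_n\|_\infty\le C\ell_1^{-d/2}=o(n)$. So Lemma 4 applies.

Split $g=g_0+g_1$ with $g_0=g*\varphi_{r_+}$, where $\varphi$ is as in Section VI-A. By (6), $[g_0]_s\le Cr_+^{-s}\|g\|_\infty=o(1)$. Since $\hat K_n\ge c\,r_+^{d/2}$ on $|\xi|\le2/r_+$, (6) also gives
$$\|g_0\|_p^p\le\|g_0\|_\infty^{p-2}\|g_0\|_2^2\le C\|g\|_\infty^{d/(2s)}r_+^{-d/2}Q=o(Q).$$

We have $|\hat g_1|\le|\hat g|$, and $\hat g_1=0$ on $|\xi|\le1/r_+$. On $1/r_+\le|\xi|\le2/r_-$, we have $\hat K_n(\xi)=(1-o(1))|\xi|^{-d/2}$.

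For the higher frequencies we use $\|g-g*\varphi_r\|_2\le Cr^s$. To see this, note that the Taylor remainder of $g(x-y)$ about $x$ is at most $C|y|^s$, and vanishes outside a set of $x$ of measure two. Minkowski's inequality then gives the bound. So the frequencies $|\xi|>2/r_-$ contribute at most $Cr_-^{2s+d/2}=C/n=o(\epsilon^p)$ to $\mathcal R(g_1)$. Altogether,
$$\mathcal R(g_1)\le(1+o(1))Q+o(\epsilon^p).$$

Apply Proposition 5(ii) to $g_1$, using $[g_1]_s\le L'+o(1)$ and $\epsilon'\le\|g_1\|_p+\|g_0\|_p$. This gives $Q\ge(1-o(1))\,c_*L'^{\,2-p}\epsilon'^p$. By (17),
$$\theta_A(f)^2\ge(1-o(1))\frac{c_*^2\,n^2\epsilon'^{2p}L'^{\,4-2p}}{2\sigma_d\Theta}.$$
By (3) and (14), this proves (15).

**4) The sparse case.** Rescale $\Omega$ to $[0,T]^d$ with $T=1/h$, and put $g=f(h\,\cdot)/a$. Then $[g]_s\le1$, and by (13), $\|g\|_p^p\ge\sqrt{v_{n,\epsilon}}\,T^{d/2}$.

Place a grid of $\lfloor T/M\rfloor^d$ blocks $I$ of side $M$ in this cube, with cutoffs $\chi_I$ of margin $\rho$. Let $D$ correspond to the complement of their concentric subcubes of side $(1-4\rho)M$. Write $H_I=\sup_I|g|$.

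*Choice of constants.* We choose $j_0$, $\rho$ and $M$ in this order, independently of $n$ and of the regular function $f$.

First, since $p>p^*$, the right side of (7) is summable over $j\in\mathbb Z$. Choose $j_0\ge0$ so that the integral of $|g|^p$ outside
$$Y=\{2^{-j_0}<|g|\le2^{j_0}\}$$
is at most $\delta T^{d/2}$.

Second, if $\rho M\ge1$ and $n$ is large, then $|D|_{-j_0}\le C\rho$. By (5), $\int_{Y\cap D}|g|^p\le C(B,j_0)\sqrt\rho\,T^{d/2}$. Choose $\rho$ to make this at most $\delta T^{d/2}$.

Third, let $j_1$ be the largest integer with $2^{j_1}\le\tau(\rho M)^s$, and call a block *high* if $H_I>2^{j_1}$. The cubes of level $j_1$ have rescaled side at most $M$, so there are at most $3^d\nu_{j_1}(\Omega)$ high blocks. The factor $e^{-\zeta_{j_1}/B}$ in (5) decays faster than any power of $M$. Choose $M\ge1/\rho$ so that the integral of $|g|^p$ over the part of $Y$ in high blocks is at most $\delta T^{d/2}$.

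Call a block *useful* if it is not high and $H_I>2^{-j_0}$. By (5), there are $O(T^{d/2})$ useful blocks. The three choices give
$$\sum_{I\text{ useful}}\|\chi_Ig\|_p^p\ge(\sqrt{v_{n,\epsilon}}-3\delta)\,T^{d/2}.$$

For a useful block, $g_I=\chi_Ig/(1+\delta)$ lies in $\mathcal H$ by Lemma 2(i), and $\Gamma(g_I,g_I)\le C(M)$. Take $\mu$ from Proposition 5(iii), with $\eta\le\delta$ small enough. Since $\Gamma\ge0$ and $\Gamma(\mu,\chi_Ig)\ge\Gamma(\mu,g_I)$,
$$\sum_I\Gamma(\mu,\chi_Ig)\ge\big[\kappa(1+\delta)^{-p}(\sqrt{v_{n,\epsilon}}-3\delta)-\delta\big]T^{d/2}.\tag{18}$$

*The statistic.* Write $\mathcal E[\phi]=\mathcal E(a\phi(\cdot/h))$ and
$$W_I=\iint\Big(\tfrac12\mathcal E[\chi_I\phi^t]+\tfrac12\mathcal E[-\chi_I\phi^t]-1\Big)\,dt\,\mu(d\phi).$$
These variables are independent. By (9), $\mathbb E_fW_I=\Gamma(\mu,\chi_Ig)$.

To compute the null variance, put $G_m(x_1,\dots,x_m)=\iint\prod_i\phi(x_i-t)\,dt\,\mu(d\phi)$. This function is invariant under a common translation of its arguments. By (9),
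$$\begin{aligned}w_0:=\operatorname{Var}_0W_I&=\sum_{m=2,4,\dots}\frac{\|\chi_I^{\otimes m}G_m\|_2^2}{m!}\\&\le M^d\sum_{m=2,4,\dots}\frac1{m!}\int G_m(0,x_2,\dots,x_m)^2\,dx_2\cdots dx_m=M^d\,\Gamma(\mu,\mu).\end{aligned}$$
The last equality holds because the $m$th integral equals $\iiint\langle\phi^t,\phi'\rangle^m\,dt\,\mu(d\phi)\mu(d\phi')$. The number $w_0$ does not depend on $n$. It is positive, since $G_2$ is continuous and positive on the diagonal. Define
$$S=\big(\lfloor T/M\rfloor^dw_0\big)^{-1/2}\sum_IW_I.$$
By (18),
$$\liminf\mathbb E_fS\ge u_\delta:=\frac{\kappa(1+\delta)^{-p}(\sqrt v-3\delta)-\delta}{\sqrt{\kappa+\delta}}.$$

*Normality.* By (8) and (9), with a constant $C'$ depending on $M$ and $\mu$,
$$|\operatorname{Var}_fW_I-w_0|\le C'H_Ie^{C'H_I},\qquad\mathbb E_fW_I^4\le C'e^{C'H_I}.$$
By (6), $H_I=o(\log n)$ uniformly, so both bounds are at most $n^{o(1)}$. For each fixed $j\le0$, (5) shows that only $O(T^{d/2})$ blocks have $H_I>2^j$. Letting $j\to-\infty$ after $n\to\infty$ gives $\operatorname{Var}_fS\to1$.

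The fourth-moment Lyapunov ratio is at most $n^{o(1)}T^{-d}\to0$. Hence $S-\mathbb E_fS$ is asymptotically standard normal, both along regular alternatives and under the null. This proves (15). ∎

### D. Proof of Theorem 8

By Proposition 6, choose priors with $\limsup\mathbb E_0\Lambda_n^2\le e^{u^2}+\delta^2$. Let $\Lambda=e^{u\mathsf Z-u^2/2}$ with $\mathsf Z$ standard normal, and put
$$H_n(t)=\mathbb E_0(\Lambda_n-t)_+,\qquad H(t)=\mathbb E(\Lambda-t)_+.$$
By the Neyman–Pearson lemma, the two infima in the theorem are $1-H_n(t)$ and $1-H(t)$.

Theorem 7 gives $\liminf H_n(t)\ge H(t)$ for every $t$. By dominated convergence, $\int_0^\infty(H-H_n)_+\to0$. On the other hand,
$$\int_0^\infty(H_n-H)=\tfrac12\big(\mathbb E_0\Lambda_n^2-e^{u^2}\big).$$
Hence $\limsup\int_0^\infty(H_n-H)_+\le\delta^2/2$.

Both $H_n$ and $H$ have slopes in $[-1,0]$, so their difference is 1-Lipschitz. Therefore
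$$\tfrac12\big(H_n(t)-H(t)\big)_+^2\le\int_0^\infty(H_n-H)_+.$$
It follows that $\limsup H_n(t)\le H(t)+\delta$. ∎

### E. Proof of Theorem 9

Assume (A) first. Theorem 7 with $z=u/2$ and Theorem 8 with $t=1$ give the first formula. For the second, use Theorem 7 with $z$ slightly above $z_{1-\alpha}$. Then use Theorem 8 with $t=\exp(uz_{1-\alpha}-u^2/2)$, for which the infimum over $z$ is attained at $z_{1-\alpha}$.

In general, pass to a subsequence along which $v_{n,\epsilon}$ converges in $[0,\infty]$. The two minimax quantities are nonincreasing in $\epsilon$, and lie in $[0,1]$ and $[0,1-\alpha]$ respectively. The limits $0$ and $\infty$ follow by comparison with sequences satisfying (A) for arbitrarily small or large $v$. ∎

### F. Proof of Proposition 10

Let $A(x,y)$ indicate that $x$ and $y$ lie in the same bin. Then $S_A$ is a positive multiple of $T_N$. We have $\|A\|_2=N^{-1/2}$ and $\|A\|_{\rm op}=1/N$, and (10) holds.

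Tile $\mathbb R^d$ with independent copies of $F$ from Proposition 6, and shift by a uniform point of $I$. This gives a stationary field $f$ with
$$C_f(t)=|I|^{-1}\int\mathbb E[F(x)F(x+t)]\,dx.$$
By Cauchy–Schwarz and (c),
$$\tfrac12n^2\|C_f\|_2^2\le\tfrac12n^2|I|^{-1}\mathbb E\langle F,F'\rangle^2\le u^2+\delta+o(1).$$
Let $\Delta(t)=\prod_i(1-N^{1/d}|t_i|)_+$, so that $\|\Delta\|_2^2=(2/3)^d/N$. Since $\mathbb E\langle f,Af\rangle=\langle C_f,\Delta\rangle$,
$$\mathbb E\,\theta_A(f)\le(2/3)^{d/2}\sqrt{u^2+\delta}+o(1).\tag{19}$$

Put $\bar f=\int_\Omega f$. Then $\mathbb E\bar f^2\le\|C_f\|_2=O(1/n)=o(\epsilon^2)$. The cube $\Omega$ contains $(1-o(1))/|I|$ complete tiles. So by (a), (b) and Chebyshev's inequality, the restriction of $f-\bar f$ to $\Omega$ lies in $V_\epsilon$ with probability tending to one.

Also, $0\le\theta_A(f-\bar f)\le\theta_A(f)$. Hence some $f_n\in V_\epsilon$ with $\|f_n\|_\infty\to0$ satisfies the bound (19). By Lemma 4, every threshold has risk at least $2\Phi(-\theta_A(f_n)/2)-o(1)$. Let $\delta\to0$. ∎

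### G. Proof of Proposition 11

Let $g$ be 1-Lipschitz on $[0,w]$, with mean $\bar g$. Its increasing rearrangement is also 1-Lipschitz, so assume that $g$ is increasing. Let $x_0\in[0,w]$ separate its negative and positive values. Then
$$\begin{aligned}\int_0^w|g|&=\bar g\,(w-2x_0)+\frac2w\int_{x_0}^w\!\int_0^{x_0}\big(g(x)-g(y)\big)\,dy\,dx\\&\le\bar g\,(w-2x_0)+x_0(w-x_0)\le\bar g^2+\frac{w^2}4.\end{aligned}$$
Applying this to an admissible $Z$ and taking expectations gives
$$w-\frac{w^2}4\le\frac1w\int C_Z(t)\Big(1-\frac{|t|}w\Big)_+dt\le\|C_Z\|_2\sqrt{\frac2{3w}}.$$
With $w=12/5$, we get $\kappa\ge3.31776$.

For the upper bound, let $b=10/7$. Take the stationary Markov chain on $\{-b,b\}$ that changes sign with probability $3/5$. Place its values on a uniformly shifted grid of spacing $2b$, and interpolate linearly. The resulting field is 1-Lipschitz, with $\mathbb E|Z(0)|=7b/10=1$.

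The chain has correlations $(-1/5)^{|j|}$, whose self-convolution is $(-1/5)^{|j|}(|j|+13/12)$. Therefore
$$\|C_Z\|_2^2=2b^5\sum_{|j|\le3}\Big(-\frac15\Big)^{|j|}\Big(|j|+\frac{13}{12}\Big)B_7(j).$$
Here $B_7$ is the fourfold convolution of $(1-|t|)_+$. Its values at $0,1,2,3$ are $2416,1191,120,1$, each divided by $5040$. The expression is less than $3.907$. ∎

## Appendix: Proofs of Technical Lemmas

We use two elementary facts. The degree-$k$ Taylor polynomial $P_x$ of $g$ at $x$ satisfies $|g(y)-P_x(y)|\le[g]_s|y-x|^s$. All norms on the polynomials of degree at most $k$ on the unit cube are equivalent. In particular, the densities $1+f$ with $f\in\mathcal F$ are uniformly bounded.

### A. Proof of Lemma 1

Take $x\in J$ with $|g(x)|>t$. Then $\|P_x\|_{L_2(J)}\ge ctr^{d/2}$, while $\|g-P_x\|_{L_2(J)}\le Cc_0^s\,tr^{d/2}$. For small $c_0$, the projection of $g$ onto the polynomials has norm at least $ctr^{d/2}/2$. The number of basis elements depends only on $s,d$, so one coefficient is large. ∎

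### B. Proof of Lemma 2

(i) Rescale so that $L=\rho M=1$. Each $x\in I_i$ lies in a subcube of side $\tau^{1/s}$, on which the Taylor polynomial of $g_i$ at $x$ is bounded by $C\tau$. Hence all derivatives of $g_i$ of order at most $k$ are bounded by $\omega=C\tau^{1-k/s}$.

Let $G=\sum_i\chi_{I_i}g_i$. Then $|\partial_w^kG|\le C\omega$, which handles the pairs with $|x-y|\ge1$ once $\tau$ is small.

Now let $|x-y|<1$. We may assume that one of the points is in the support of some $\chi_{I_i}$, so that both are in $I_i$. By Leibniz's rule, on $I_i$ the function $\partial_w^kG$ equals $\chi_{I_i}\partial_w^kg_i$ plus a $C\omega$-Lipschitz function. Therefore
$$|\partial_w^kG(x)-\partial_w^kG(y)|\le|x-y|^{s-k}+C\omega|x-y|.$$
Choosing $\tau$ small proves (i).

(ii) If the $i$th ball has radius $r_i$, then $|\partial_w^kg_i|\le Lr_i^{s-k}$. Points $x,y$ in distinct balls $i,j$ satisfy $|x-y|^{s-k}\ge r_i^{s-k}+r_j^{s-k}$. Every other pair of points involves at most one $g_i$. ∎

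### C. Proof of Lemma 3

Fix $j$, $E$ and $\gamma\in(0,1]$. Let $W$ be the sum of
$$\tfrac12\mathcal E(\gamma e/\sqrt n)+\tfrac12\mathcal E(-\gamma e/\sqrt n)-1$$
over the level-$j$ cubes $J$ that meet $E$, and over $e\in\mathcal B_J$.

Put $x=\gamma\sqrt n\langle f,e\rangle$ and $y=\gamma^2\int e^2(1+f)\le C\gamma^2$. By (9), a summand has mean $\cosh x-1$ and variance $(e^y-1)\sinh^2x+\cosh y-1$. Distinct cubes are independent, and each carries a bounded number of summands. With $m=\mathbb E_fW$, it follows that
$$\operatorname{Var}_fW\le C\big(\gamma^4N_j(E)+\gamma^2(m+m^2)\big).$$

For $b\ge1$, let $\psi_0$ reject if $W>b(1+|j|)\gamma^2\sqrt{N_j(E)}$ for some pair $(j,E)$. Chebyshev's inequality and a union bound give $\alpha(\psi_0)\le C/b^2$. If $m$ is at least twice the threshold for some pair, then $\beta(\psi_0;f)\le C(1/b+\gamma^2)$. Choose $b$ and $\gamma$ to make both bounds at most $\delta$.

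Otherwise, Lemma 1 gives, for every pair,
$$\nu_j(E)\big(\cosh(c\gamma\zeta_j)-1\big)\le m\le2b(1+|j|)\gamma^2\sqrt{N_j(E)}.$$
Since $\cosh x-1\ge cx^2e^{x/2}$ for $x\ge0$, this implies (5) with a suitable $B$.

For (6), take the first $j$ with $\zeta_j\ge B\log n$. For large $n$, we have $t_j\le L$ and $N_j(\Omega)\le Cn$, and the right side of (5) is below one. Thus $\|f\|_\infty\le t_j$, which gives (6). For (7), bound the integral by $(2t_j)^pr_j^d\nu_j(E)$ and insert (5). ∎

### D. Proof of Lemma 4

We use the following case of [18, Theorem 2]. Let $\mathsf I_2$ be the double Wiener–Itô integral for a compensated Poisson measure with nonatomic control measure $\mathsf m$. Let $w_n$ be symmetric and bounded, with support of finite measure. Suppose that $2\iint w_n^2\to1$, and that
$$\iint w_n^4,\qquad\int\Big(\int w_n(x,y)^2\,\mathsf m(dy)\Big)^2\mathsf m(dx),\qquad\iint\Big(\int w_n(x,z)w_n(y,z)\,\mathsf m(dz)\Big)^2$$
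tend to zero, all integrals being with respect to $\mathsf m$. Then $\mathsf I_2(w_n)$ converges in law to $\mathcal N(0,1)$.

We may take $\mathsf m(dx)=n(1+f_n(x))\,dx$, by realizing the data as the points of a unit-rate process below the graph of this intensity. Put $w_n=A/(\sqrt2\,n\|A\|_2)$. Then $2\iint w_n^2\to1$. By (10), the three quantities are respectively
$$O\Big(\frac{\|A\|_\infty^2}{n^2\|A\|_2^2}\Big),\qquad O\Big(\frac1n\Big),\qquad O\Big(\frac{\|A\|_{\rm op}^2}{\|A\|_2^2}\Big),$$
and all tend to zero.

With $\mathsf I_1$ the compensated single integral,
$$S_A=\mathsf I_2(w_n)+\theta_A(f_n)+\sqrt2\,\mathsf I_1(Af_n)/\|A\|_2.$$
Since $A$ is positive semidefinite, the last term has variance at most
$$Cn\|A\|_{\rm op}\langle f_n,Af_n\rangle/\|A\|_2^2=o(\theta_A(f_n)).$$
The first claims follow by considering subsequences along which $\theta_A(f_n)$ converges or tends to infinity.

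For the convolution kernels, the concentration of $K_n^2$ at the origin gives $\|A\|_2\sim\|K_n\|_2$. Together with Cauchy–Schwarz, it also gives $\|A\|_{\rm op}\le\int_{[-1,1]^d}|K_n|=o(\|K_n\|_2)$. The remaining parts of (10) are immediate. ∎

## References

[1] A. Kipnis, "The minimax risk in testing uniformity over large alphabets under missing-ball alternatives," *IEEE Trans. Inf. Theory*, vol. 72, no. 3, pp. 1831–1849, 2026. arXiv:2305.18111.

[2] A. Kipnis, "Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem," arXiv:2607.05223, 2026.

[3] A. Kipnis, "Why constants matter in distribution testing: From uniformity to calibration," arXiv:2607.08378, 2026.

[4] S. Gupta and E. Price, "Sharp constants in uniformity testing via the Huber statistic," in *Proc. COLT*, 2022.

[5] T. Dang, W. McKelvie, P. Valiant, and H. Wang, "Improving Pearson's chi-squared test: Hypothesis testing of distributions – optimally," arXiv:2310.09408, 2023.

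[6] Yu. I. Ingster, "Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics," *Theory Probab. Appl.*, vol. 31, 1987.

[7] Yu. I. Ingster, "Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III," *Math. Methods Statist.*, vol. 2, 1993.

[8] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] Yu. I. Ingster and I. A. Suslina, "Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies," *ESAIM Probab. Stat.*, vol. 4, pp. 53–135, 2000.

[10] M. S. Ermakov, "Minimax detection of a signal in a Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

[11] M. S. Ermakov, "Minimax nonparametric testing of hypotheses on the distribution density," *Theory Probab. Appl.*, vol. 39, 1994.

[12] P. Ji and M. Nussbaum, "Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing," *Electron. J. Stat.*, vol. 11, pp. 4515–4562, 2017.

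[13] O. V. Lepski and A. B. Tsybakov, "Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point," *Probab. Theory Related Fields*, vol. 117, 2000.

[14] S. Balakrishnan and L. Wasserman, "Hypothesis testing for densities and high-dimensional multinomials: Sharp local minimax rates," *Ann. Statist.*, vol. 47, 2019.

[15] J. Chhor and A. Carpentier, "Local goodness-of-fit testing for Hölder-continuous densities: Minimax rates," arXiv:2109.04346.

[16] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probab. Theory Related Fields*, vol. 99, 1994.

[17] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[18] G. Peccati and M. S. Taqqu, "Central limit theorems for double Poisson integrals," *Bernoulli*, vol. 14, 2008.

[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

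[20] P. Hall, "Tailor-made tests of goodness of fit," *J. Roy. Statist. Soc. Ser. B*, vol. 47, 1985.

[21] M. Ledoux, "On improved Sobolev embedding theorems," *Math. Res. Lett.*, vol. 10, 2003.
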